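# The boundary saturation of positive neural network operators with radial bell-shaped activation functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study network operators with $N$ radial bell-shaped neurons whose coefficients are positive linear functionals of the target function. This class contains the Gaussian operators of Chen and Cao. On a compact subset of $\mathbb R^s$ with a $C^2$ piece of boundary, the error on the Korovkin test functions is shown to be at least $cN^{-1/(s-1)}$, whereas the classical lower bound is $cN^{-2/s}$. This holds for arbitrary centers and profiles when $s\ge4$, and under a convexity condition, satisfied by Gaussians, when $s=3$. On the cube, for $s\ge3$, Gaussian operators with variable widths attain the new bound. For Gaussians on the cube we also find the optimal exponent on every Hölder class of order $0<r\le2$, both with free centers and with centers in the cube. For Lipschitz functions and $s\ge4$ the two rates are $N^{-1/s+o(1)}$ and $N^{-2/(3s-3)}$. Dimension three is a true exception: there, profiles depending on the neuron achieve $N^{-8/15+o(1)}$ on the cube.

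**AMS subject classifications:** 41A25, 41A30, 41A36, 41A63

**Key words:** neural network, Gaussian function, positive operator, lower bound, boundary effect

## 1. Introduction

A radial network with one hidden layer of $N$ neurons is a function
$$\sum_{j=1}^N a_j\,b_j(|x-\xi_j|^2),\qquad x\in\mathbb R^s,$$
with coefficients $a_j$, centers $\xi_j$ and profiles $b_j$. The standard neuron is a translate of the Gaussian $G_\sigma(x)=e^{-|x|^2/\sigma^2}$ of width $\sigma$. When the coefficients may have either sign, Gaussian networks approximate smooth functions to high order; see Mhaskar [15] and Hangelbroek and Ron [8].

A more explicit approach takes positive multiples of samples of the target function as coefficients. For centered bell-shaped activation functions it was introduced by Cardaliaguet and Euvrard [5] and made quantitative by Anastassiou [2]. On a cube, such an operator loses part of its mass at the boundary. Anastassiou [3] repairs this by dividing by the sum of the neurons, which gives an operator of rational type.

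Chen and Cao [6] avoid the division. On $[-1,1]^2$ they let the centers overhang the square and compress the sample points into it:
$$G^3_{n,d}(f;x)=\frac1{\pi d^2n^{2\alpha}}\sum_{|k_1|,|k_2|\le n+n^\alpha}f\Big(\frac{k}{n+n^\alpha}\Big)\exp\Big(-\frac{|nx-k|^2}{d^2n^{2\alpha}}\Big).$$
For $0<\alpha<1$, $n^\alpha>2$ and $dn^\alpha\ge1$, their Theorem 2 gives
$$\|G^3_{n,d}f-f\|\le C\,\omega(f;2n^{\alpha-1},2n^{\alpha-1})+C\|f\|\Big(\frac1{dn^\alpha}+de^{-1/(4d^2)}\Big),$$
where $\|\cdot\|$ is the uniform norm and $\omega$ is the modulus of continuity. For Lipschitz functions and $N\asymp n^2$ neurons, this bound is at best of order $N^{-1/4}$. Their Remarks 5–7 propose higher dimensions and general bell-shaped activation functions.

We ask how far such estimates can be improved when all parameters are free. Let $\Omega\subset\mathbb R^s$ be compact, with $s\ge2$. A *positive radial operator* with $N$ neurons is a map
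$$Lf(x)=\sum_{j=1}^N\Big(\int_\Omega f\,d\mu_j\Big)\,b_j(|x-\xi_j|^2),\qquad f\in C(\Omega).\tag{1}$$
Here the $\mu_j$ are finite nonnegative measures, $\xi_j\in\mathbb R^s$, and each $b_j:[0,\infty)\to[0,\infty)$ is nonincreasing and tends to zero. We call $L$ *Gaussian* if its neurons are $G_{\sigma_j}(x-\xi_j)$, with arbitrary widths. The *Korovkin error* $\kappa(L)$ is the maximum of $\|Lf-f\|$ over $f\in\{1,x_1,\dots,x_s,|x|^2\}$.

Let $Q=[0,1]^s$. For $0<r\le1$, let $H^r$ consist of the functions on $Q$ with $|f|\le1$ and $|f(x)-f(z)|\le|x-z|^r$. For $1<r\le2$ the conditions are $|f|\le1$, $|\nabla f|\le1$ and $|\nabla f(x)-\nabla f(z)|\le|x-z|^{r-1}$. Put $\mathcal E_r(L)=\sup_{f\in H^r}\|Lf-f\|$. Every linear operator of rank at most $N$ satisfies
$$\mathcal E_r(L)\ge cN^{-r/s},\tag{2}$$
because it annihilates a nonzero combination of $N+1$ disjointly supported translates of a smooth function dilated to diameter $cN^{-1/s}$. For positive operators, lower bounds of this kind go back to Korovkin [11], Videnskii [18] and, in several variables, Vasil'ev [17]. Multilinear interpolation attains (2). To our knowledge, no better exponent was known in a lower bound for the class (1).

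Boundary effects are familiar for a fixed kernel. Müller and Varnhorn [16] analyze Gaussian quasi-interpolation on an interval, and Adcock, Huybrechs and Piret [1] use exterior centers in least squares approximation. Johnson [10] proved that a boundary lowers the approximation order of surface splines. Our first lower bound differs in that the centers, the widths and the profiles may all be adapted to the boundary.

We prove that $\kappa(L)\ge cN^{-1/(s-1)}$ whenever $\Omega$ has a $C^2$ piece of boundary, assuming for $s=3$ that the $b_j$ are convex. Let $E_N(r)$ be the infimum of $\mathcal E_r(L)$ over Gaussian operators (1) on $Q$, and let $E_N^Q(r)$ be the same infimum with all centers in $Q$. We show that
$$E_N(r)\asymp N^{-\frac1{s-1}}\quad\Big(\frac s{s-1}<r\le2\Big),\qquad E^Q_N(r)\asymp N^{-\frac{2r}{(r+2)(s-1)}}\quad\Big(\frac 2{s-1}<r\le2\Big).$$
For the remaining $r\in(0,2]$, each quantity is $N^{-r/s+o(1)}$. Both displayed ranges are empty in the bivariate setting of [6]. For $s\ge4$, no radial bell-shaped activation has a better order on $H^2$ than the Gaussian within the class (1). In those dimensions, Gaussian operators also need an overhang to reach the optimal exponent on Lipschitz functions.

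Section 2 proves the general lower bound, and Section 3 treats centers in the cube. Section 4 constructs the matching operators. Section 5 shows that dimension three is exceptional and that operators of rational type escape both bounds. Constants $c,C>0$ may depend on $s$, $r$, $\Omega$ and fixed auxiliary parameters, but not on $N$, $L$ or $\varepsilon$.

## 2. Approximation on compact sets of $\mathbb R^s$

We say that $\Omega$ has a *$C^2$ piece of boundary* if, near some boundary point, it is the closed region on one side of a $C^2$ hypersurface $\Gamma$. Cubes and balls qualify. Take this point as the origin, and let $n(p)$ be the inner unit normal.

Each $x$ near the origin is uniquely $p+yn(p)$ with $p\in\Gamma$ and $y$ small, and the signed distance $d(x)=y$ is of class $C^2$ (see [7, Lemma 14.16]). Fix $R_0>0$ so small that the local statements below hold for $|x|<20R_0$. Let $\Gamma_0$ and $\Gamma_1$ be the parts of $\Gamma$ where $|p|<R_0$ and $|p|<10R_0$.

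For $\gamma\in\{0,1\}$, the *cap* with center $\xi$ and radius $R$ is
$$k(x)=\big(1-|x-\xi|^2/R^2\big)_+^\gamma .$$
For $\gamma=0$ this means the indicator of the open ball. Set
$$A_k(y)=\int_{\Gamma_1}k(p+yn(p))\,dp,\qquad \beta=\gamma+\frac{s-1}2 .$$
The following lemma limits how fast a large cap can grow away from the boundary.

**Lemma 1.** *If $|\xi|\le3R_0$ and $0\le y\le R\le R_0$, then*
$$A_k(y)\le CA_k(0)+C\Big(\frac yR\Big)^\beta\,\frac1R\int_0^{3R}A_k(u)\,du .$$

**Proof.** Write $\xi=p_0+tn(p_0)$ and $x=p+un(p)$, where $0\le u\le3R_0$. Then $x-\xi=w+(u-t)n(p_0)$ with $w=p-p_0+u(n(p)-n(p_0))$. We have $|w|=(1+O(R_0))|p-p_0|$ and $w\cdot n(p_0)=O(|p-p_0|^2)$. Hence
$$\tfrac12|p-p_0|^2\le|x-\xi|^2-(u-t)^2\le2|p-p_0|^2 .\tag{3}$$
Integration over $p$ gives
$$A_k(u)\asymp R^{s-1}\big(1-(u-t)^2/R^2\big)_+^\beta .$$
If $t\le0$, then $A_k(y)\le CA_k(0)$. If $t\ge2R$, then $A_k(y)=0$. In the remaining case,
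$$1-(y-t)^2/R^2\le1-t^2/R^2+4y/R,$$
so $A_k(y)\le CA_k(0)+C(y/R)^\beta R^{s-1}$. Moreover $[t,t+R]\subset[0,3R]$ and $\int_t^{t+R}A_k\ge cR^s$. The lemma follows. □

Our first main result is as follows.

**Theorem 1.** *Let $s\ge2$, let the compact set $\Omega\subset\mathbb R^s$ have a $C^2$ piece of boundary, and let $L$ be of the form (1). If $s=3$, assume that every $b_j$ is convex, as is the case for Gaussians. Then*
$$\kappa(L)\ge c\,N^{-1/(s-1)},$$
*where $c>0$ depends only on $\Omega$.*

**Proof.** Expanding the square gives $L(|\cdot-x|^2)(x)\le C\kappa(L)$. By positivity and Taylor's formula,
$$\|Lf-f\|\le C\kappa(L)\|f\|_{C^2(\mathbb R^s)}.$$
For $s=2$ the theorem therefore follows from the argument for (2), applied in a square inside $\Omega$.

Let $s\ge3$. Take $\gamma=1$ if $s=3$ and $\gamma=0$ otherwise, so that $\beta\ge3/2$. Fix a compactly supported $f\in C^2(\mathbb R^s)$ that is nonnegative on $\Omega$ and equals $d$ for $|x|<15R_0$. For any $\varepsilon>C\kappa(L)$ we have
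$$|Lf(x)-f(x)|\le\varepsilon,\qquad L(|\cdot-x|^2)(x)\le\varepsilon\qquad(x\in\Omega).\tag{4}$$
It suffices to deduce $N\varepsilon^{s-1}\ge c$, and we may assume that $\varepsilon$ is small.

By monotonicity when $\gamma=0$, and by convexity when $\gamma=1$, there are nonnegative measures $m_j$ with
$$b_j(u+)=\int_0^\infty(1-u/R^2)_+^\gamma\,dm_j(R).$$
Regard $\Lambda=\sum_j(\int f\,d\mu_j)\,\delta_{\xi_j}\otimes m_j$ as a nonnegative measure on caps, and put $V(x)=\int k(x)\,d\Lambda(k)$. Then $V\le Lf$ everywhere, with equality almost everywhere.

*Large caps.* Let $x=p+yn(p)$ with $p\in\Gamma_0$ and $0\le y\le R_0$. We claim that
$$\int_{R>R_0}k(x)\,d\Lambda\le C\varepsilon .\tag{5}$$
If $(\xi-p)\cdot n(p)\le0$, then $k(x)\le k(p)$. These caps contribute at most $V(p)\le\varepsilon$.

For any other cap with $R>R_0$, let $D$ be the ball of radius $R_0/4$ whose center lies on the segment $[x,\xi]$ at distance $\min(R_0/4,|x-\xi|)$ from $x$. Then $k\ge k(x)/2$ on $D$. The center of $D$ lies on the inner side of the tangent plane at $p$. Since $R_0$ is small, at least a quarter of $D$ lies in $\Omega$. Consequently
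$$\int_\Omega k(w)|w-z|^2\,dw\ge c\,k(x)\qquad\text{for every }z.$$
Integrate this with respect to $m_j$ and $f(z)\,d\mu_j(z)$, and sum over $j$. These caps then contribute at most $C\int_\Omega L(|\cdot-w|^2)(w)\,dw\le C\varepsilon$, which proves (5).

*Intermediate caps.* Let $\Lambda'$ be the restriction of $\Lambda$ to $R\le R_0$, $|\xi|\le3R_0$. The other caps with $R\le R_0$ vanish at the points $x$ above. By (4),
$$\int A_k(u)\,d\Lambda'\le C(u+\varepsilon),\qquad0\le u\le3R_0.$$
Let $M\ge1$, $M\varepsilon\le y\le2M\varepsilon\le R_0$ and $\rho=My$. Applying Lemma 1 on the ranges $2^{i-1}\rho<R\le2^i\rho$, we get
$$\int_{R>\rho}A_k(y)\,d\Lambda'\le C\varepsilon+C\sum_{i\ge1}(2^iM)^{-\beta}\,2^iMy\le CM^{-1/2}y,\tag{6}$$
with $C$ independent of $M$.

*Small caps.* By Fubini's theorem we can choose $y\in[M\varepsilon,2M\varepsilon]$ so that $V=Lf$ at $p+yn(p)$ for almost every $p\in\Gamma_0$. Let $W$ be the set of $p\in\Gamma_0$ for which this point has distance at least $\rho$ from every center. Caps of radius at most $\rho$ vanish at these points, while $V\ge y-\varepsilon$ at almost all of them. By (5) and (6),
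$$y|W|\le C\varepsilon+CM^{-1/2}y .$$
Fix $M$ so large that this forces $|W|\le|\Gamma_0|/2$. By (3), each center excludes from $W$ a set of area at most $C\rho^{s-1}$. Hence $N\rho^{s-1}\ge c$. Since $\rho\le2M^2\varepsilon$, the proof is complete. □

**Remark 1.** For Gaussians on $Q$, even parameters adapted to the target function do not help. Let $U$ be a nonnegative combination of $N$ Gaussians with $|U-x_1|\le\varepsilon\le1/400$ on $Q$. Put $y=100\varepsilon$ and $x=(y,x')$ with $x'\in[\frac14,\frac34]^{s-1}$, and let $\mathbf e_i$ be the coordinate vectors.

A term $g$ of width at least $y$ satisfies $g(x)\le e\sqrt{g(x-y\mathbf e_1)g(x+y\mathbf e_1)}$. By the Cauchy–Schwarz inequality these terms contribute at most $e\sqrt{\varepsilon(2y+\varepsilon)}<y/2$ to $U(x)$. A narrower term centered at distance at least $My$ from $x$, where $M\ge\sqrt s$, satisfies $g(x)\le e^{1-2M/\sqrt s}\max_{i,\pm}g(x\pm y\mathbf e_i)$. For large $M$ these contribute less than $y/4$. Since $U(x)\ge0.99y$, every such $x$ is within $My$ of a center. Thus $\varepsilon\ge cN^{-1/(s-1)}$.

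## 3. Approximation on the cube with interior centers

If the centers do not overhang, the constant function gives a second obstruction. To detect it we use the difference functional
$$\mathcal DF=2s\big[F(3\mathbf e_1)-4F(2\mathbf e_1)+6F(\mathbf e_1)-3F(0)\big]+\sum_{i=2}^s\big[F(\mathbf e_i)+F(-\mathbf e_i)-2F(0)\big],$$
which annihilates constants. Its value on $F(u)=e^{v\cdot u-a|u|^2}$ is
$$H(v,a)=2s\big[z^3e^{-9a}-4z^2e^{-4a}+6ze^{-a}-3\big]+\sum_{i=2}^s(2e^{-a}\cosh v_i-2),\qquad z=e^{v_1}.$$

**Lemma 2.** *There are $M\ge4$ and $c>0$, depending only on $s$, such that $H(v,a)\ge c\min(a,1)$ whenever $a>0$, $|v|\ge Ma$ and $v_1\ge-a/M$.*

**Proof.** At $a=0$ the square bracket equals $w(1-w+w^2)$ with $w=z-1$. Hence $H(v,0)\ge0$ for $v_1\ge0$, with equality only at $v=0$. Let $v^+$ be $v$ with $v_1$ replaced by $\max(v_1,0)$, so that $|v-v^+|\le a/M$.

Since $\partial_aH(0,0)=2$, there is $\eta\in(0,1)$ such that $\partial_aH\ge1$ for $|v|\le\eta$ and $0\le a\le\eta$. Thus, if $|v|\le\eta$ and $M$ is large,
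$$H(v,a)\ge H(v^+,0)-Ca/M+a\ge a/2 .$$

Next let $M\ge14\sqrt s$ and $m=\max(v_1,|v_2|,\dots,|v_s|)$. The hypotheses give $m\ge|v|/\sqrt s$ and $a\le m/14$. Considering $z\ge4e^{5a}$ and $z<4e^{5a}$ separately, we find $4z^2e^{-4a}\le z^3e^{-9a}+64e^{6a}$. Therefore
$$H(v,a)\ge e^{m-a}-136s\,e^{6a}\ge e^{6a}(e^{m/2}-136s).$$
This is at least $1$ when $|v|\ge T:=2\sqrt s\log(137s)$.

Finally, if $\eta\le|v|\le T$, then $(v,a)$ lies within $C/M$ of the compact set
$$\{(v',0):v'_1\ge0,\ \eta/2\le|v'|\le T\},$$
on which $H$ is positive. So $H(v,a)\ge c$ for large $M$. □

**Theorem 2.** *Let $s\ge2$ and $0<r\le2$. There are $c_0,c>0$ such that every Gaussian operator (1) on $Q$ whose centers lie within distance $c_0N^{-1/(s-1)}$ of $Q$ satisfies*
$$\mathcal E_r(L)\ge c\,N^{-\frac{2r}{(r+2)(s-1)}} .$$

**Proof.** The functions $|\cdot-x|^r$ belong to a fixed multiple of $H^r$. With $\varepsilon=C\mathcal E_r(L)$ we therefore have
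$$|L1(x)-1|\le\varepsilon,\qquad L(|\cdot-x|^r)(x)\le\varepsilon\qquad(x\in Q).\tag{7}$$
We may assume that $\varepsilon$ is small.

By comparing areas, for a small $c_1\le1$ there is a point $p\in\{0\}\times[\frac14,\frac34]^{s-1}$ at distance at least $c_1N^{-1/(s-1)}$ from all centers. Take $M$ from Lemma 2, and put
$$\delta=c_1N^{-1/(s-1)}/M,\qquad c_0=c_1/(2M^2).$$
The neuron $g_j=G_{\sigma_j}(\cdot-\xi_j)$ satisfies
$$g_j(p+\delta u)=g_j(p)\,e^{v^{(j)}\cdot u-a_j|u|^2},\qquad a_j=\frac{\delta^2}{\sigma_j^2},\quad v^{(j)}=\frac{2a_j(\xi_j-p)}\delta ,$$
and Lemma 2 applies to $(v^{(j)},a_j)$. Put $w_j=\mu_j(Q)g_j(p)$. Applying $\mathcal D$ to $u\mapsto L1(p+\delta u)-1$, we obtain
$$\sum_jw_j\min(\delta^2/\sigma_j^2,1)\le C\varepsilon .\tag{8}$$

Let $h=\max(\delta,2(8e^3\varepsilon)^{1/r})\le1$ and $p'=p+h\mathbf e_1$. If $\sigma_j\ge h$, then $g_j(p')\ge e^{-3}g_j(p)$, because $\xi_j\cdot\mathbf e_1\ge-h$. Also $|z-p|^r+|z-p'|^r\ge(h/2)^r$ for every $z$. So (7), used at $p$ and $p'$, gives
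$$e^{-3}(h/2)^r\sum_{\sigma_j\ge h}w_j\le2\varepsilon,\qquad\text{whence}\qquad\sum_{\sigma_j\ge h}w_j\le\tfrac14 .$$
Since $\sum_jw_j\ge3/4$, (8) yields $\delta^2/h^2\le C\varepsilon$. For small $\varepsilon$ this excludes $h=\delta$. Hence $\delta^2\le C\varepsilon^{1+2/r}$, which is the assertion. □

## 4. The construction of Gaussian operators on the cube

Let $\varepsilon$ be small and $h=\varepsilon^{1/r}$. We call a positive operator $L$ on a cube or interval *accurate with mass $u$* if, uniformly in $x$,
$$L1(x)=u(x)+O(\varepsilon),\qquad L(\cdot-x)(x)=O(\varepsilon),\qquad L(|\cdot-x|^r)(x)=O(\varepsilon).\tag{9}$$
If $u=1$, Taylor's formula gives $\mathcal E_r(L)\le C\varepsilon$. A tensor product of accurate operators with bounded masses is accurate, and the masses multiply.

A *bump of scale $\rho$* is a compactly supported smooth function with
$$0\le\psi\le C,\qquad|D^\alpha\psi|\le C_{\alpha,\vartheta}\,\rho^{-|\alpha|}\psi^{1-\vartheta}\quad\text{for all }\alpha\text{ and }0<\vartheta<1 .\tag{10}$$
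The constants will be uniform over all bumps that occur. A bump of scale $\rho$ is also a bump of any smaller scale. By Leibniz's rule, the class is preserved by tensor products and by multiplication with functions satisfying (10) on the support.

Let $\chi^0(u)=\exp(-1/(\frac9{16}-u^2))$ for $|u|<\frac34$ and $\chi^0(u)=0$ otherwise. Put
$$\chi=\chi^0\Big/\sum_{i\in\mathbb Z}\chi^0(\cdot-i).$$
Both $\chi$ and $1-\chi$ satisfy (10) with $\rho=1$. The integer translates of $\chi$ sum to $1$, and $\chi=1$ on $[-\frac14,\frac14]$.

The next lemma converts bumps into Gaussians. Its ingredients are known: lattice sums of Gaussians are treated by Maz'ya and Schmidt [14], and a similar nonnegative corrected density is used by Kruijer, Rousseau and van der Vaart [12].

**Lemma 3.** *Let $\psi$ be a bump of scale $\rho$ on $\mathbb R^s$, where now $s\ge1$. Let $0<\tau\le1$ and $0<\sigma\le\tau\rho$, and let $P\ge2$ be an integer. There are $w_\xi\ge0$, for $\xi\in\tau\sigma\mathbb Z^s\cap\operatorname{supp}\psi$, such that*
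$$\Big|\psi(x)-\sum_\xi w_\xi G_\sigma(x-\xi)\Big|\le C_P\,\tau^Pe^{-\operatorname{dist}(x,\operatorname{supp}\psi)/\sigma}.$$

**Proof.** Rescale so that $\sigma=1$. Then $\rho^{-1}\le\tau$. Put
$$g=\pi^{-s/2}G_1,\qquad u=\sum_{k<P}\frac{(-\Delta)^k\psi}{4^kk!}.$$
Taylor's formula gives $g*v=\sum_{l<n}\Delta^lv/(4^ll!)+O(\max_{|\alpha|=2n}\|D^\alpha v\|)$. Using this with $v=\Delta^k\psi$ and $n=P-k$, we find $g*u=\psi+O(\tau^{2P})$.

Each derivative of $\xi\mapsto u(\xi)g(x-\xi)$ has bounded $L^1$ norm. Poisson summation therefore gives
$$\tau^s\sum_{\xi\in\tau\mathbb Z^s}u(\xi)g(x-\xi)=\psi(x)+O(\tau^{2P}).$$
By (10), $|u-\psi|\le C\tau^2\psi^{1-1/P}$. Where $u<0$, this implies $\psi\le C\tau^{2P}$ and then $|u|\le C\tau^{2P}$. So the weights $w_\xi=\tau^s\pi^{-s/2}\max(u(\xi),0)$ give a uniform error $O(\tau^{2P})$.

These weights are $O(\tau^s)$ and vanish off $\operatorname{supp}\psi$. Hence the error is also $O(e^{-2\operatorname{dist}(x,\operatorname{supp}\psi)})$. Take the geometric mean of the two bounds. □

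We treat two cases together. In each, $\delta$ is the finest scale of the underlying univariate operator and $\ell=\delta\varepsilon^{-1/q}$.

- **Case A (free centers).** Let $q\ge2s$ be even and $\delta=\min(\varepsilon,h^{s/(s-1)})$. Let $B(y)=\exp(-y^q/(\ell^q-y^q))$ for $|y|<\ell$, and $B(y)=0$ otherwise.
- **Case B (centers in $Q$).** Let $q=2$ and $\delta=h\sqrt\varepsilon$, so that $\ell=h$. Let $B=G_h$.

In both cases $\delta\le\varepsilon$ and $\ell\le h$.

For $y>0$ and $i\in\mathbb Z$ put
$$\varphi(y)=y/h+\log(y/h),\qquad y_i=\varphi^{-1}(i),\qquad\chi_i(y)=\chi(\varphi(y)-i).$$
Then $\sum_i\chi_i=1$ and $y_{i+1}\le ey_i$. Since $\varphi'=1/h+1/y$, we have $y_{i+1}-y_i\asymp\min(y_i,h)$. Thus $\chi_i$ is a bump of scale $\rho_i=y_{i+1}-y_{i-1}$, supported in $[y_{i-1},y_{i+1}]$.

Finally let $n=\lceil h^{-1/2}\rceil$, $\zeta_\nu(y)=\chi(ny-\nu)$ and $\zeta=\sum_{0<\nu<n}\zeta_\nu$. Then $\zeta$ is a bump of scale $1/n$ supported in $[\frac1{4n},1-\frac1{4n}]$.

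**Lemma 4.** *There is an operator on $C[0,1]$, accurate with mass $1$, of the form*
$$Tf(y)=f(0)B(y)+f(1)B(1-y)+\sum_jf(z_j)\,a_j\psi_j(y)\tag{11}$$
*with the following properties.*

1) *Each $\psi_j$ is a bump of scale $|I_j|$ supported in an interval $I_j\subset[0,1]$, and*
$$\delta\le|I_j|\le Ch,\qquad0\le a_j\le\min\big(1,\,C\varepsilon(|I_j|/\delta)^q\big).$$

2) *The $I_j$ have bounded overlap. If $|I_j|\le ch$, then $I_j$ lies within $C|I_j|$ of an endpoint.*

3) *There are $O(1/h)$ terms. Deleting the first two and $O(h^{-1/2})$ others leaves an operator $T_*$ that is accurate with mass $\zeta$.*

**Proof.** Put $m=1-B$ and $t(y)=y/m(y)=y+yB(y)/m(y)$. After scaling to $\ell=1$, the function $m(y)/y^q$ is smooth and positive, and $B$ is a Schwartz function. Hence for $y>0$ and $k\ge0$,
$$m\asymp\min(1,(y/\ell)^q),\qquad|m^{(k)}|\le C_ky^{-k}m,\qquad|(yB/m)^{(k)}|\le C_ky^{-k}\ell(\ell/y)^{q-1}.\tag{12}$$

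Let $d_i=\rho_i/m(y_i)$ and $z_i^-=y_{i-2}$. On $[y_{i-1},y_{i+1}]$ we have $\ell(\ell/y)^{q-1}\le Cd_i$ and
$$t(y)-z_i^-=(y-y_{i-2})+yB/m\asymp d_i .$$
For the lower estimate, use the first summand where $m\ge\frac12$ and the second elsewhere. With the maximum taken over the same interval, define
$$z_i^+=z_i^-+2\max(t-z_i^-),\qquad w_i=\frac{t-z_i^-}{z_i^+-z_i^-}.$$
There $c\le w_i\le\frac12$ and $|w_i^{(k)}|\le C_k\rho_i^{-k}$. Set
$$T^0f=f(0)B+m\sum_{K\delta\le y_i\le3/4}\chi_i\,\big[w_if(z_i^+)+(1-w_i)f(z_i^-)\big].$$
In this sum $d_i\le C(h+K^{1-q})$, by (12) and $\delta\le\varepsilon$. We fix $K\ge e$ so large that, for small $\varepsilon$, all nodes lie in $[0,1]$ and all $\rho_i\ge\delta$.

We check (9) with $u=1$ on $[0,\frac23]$. For $y\ge eK\delta$, the operator reproduces $1$ and $y$ exactly, since $mt=y$. For smaller $y$, the two errors are at most $m(y)\le C\varepsilon$ and $y\le C\varepsilon$. The $r$th moment is at most
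$$y^rB(y)+C\,m\,\big(\min(y,h)/m\big)^r\,\mathbf 1_{y\ge\delta}.$$
The first term is $O(\ell^r)$, and the second is $O(h^r)$ for $y\ge\ell$. On $[\delta,\ell]$ the second term is comparable to the power function $\ell^r(y/\ell)^{q+r-qr}$. Its endpoint values are $\varepsilon(\delta/\varepsilon)^r$ and $\ell^r$, both at most $\varepsilon$. This proves (9).

Now add the operators $\zeta_\nu T^0$ for $0\le\nu\le n/2$ and $\zeta_\nu T^1$ for $n/2<\nu\le n$, where $T^1$ is the reflection of $T^0$ under $y\mapsto1-y$. Replace $\zeta_0B$ by $B$ and delete the other terms $\zeta_\nu B$. Do the same at the right endpoint. These changes have norm $O(\varepsilon)$, because $B\le e^{-c/h}$ for $y\ge1/(4n)$.

The result is (11), with $a_j=m(y_i)$ and with $I_j$ equal to $[y_{i-1},y_{i+1}]$ or its reflection. Properties 1) and 2) follow from (12) and $\rho_i\asymp\min(y_i,h)$. Let $T_*$ consist of the terms with $0<\nu<n$. There are $O(1/h)$ terms in all, and $O(1/(nh)+\log(1/\varepsilon))=O(h^{-1/2})$ of them lie outside $T_*$. □

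We can now state the main result of this section.

**Theorem 3.** *Let $s\ge2$ and $0<r\le2$. As $N\to\infty$:*

1) *$E_N(r)\asymp N^{-1/(s-1)}$ if $r>s/(s-1)$, and $E_N(r)=N^{-r/s+o(1)}$ otherwise;*

2) *$E_N^Q(r)\asymp N^{-2r/((r+2)(s-1))}$ if $r>2/(s-1)$, and $E^Q_N(r)=N^{-r/s+o(1)}$ otherwise.*

**Proof.** The lower bounds are (2) and Theorems 1 and 2. For the upper bounds, fix $0<\theta\le1/(12s^2)$. We shall turn $T^{\otimes s}$ into a Gaussian operator that is accurate with mass $1$ and has at most
$$C\big(\delta^{1-s}+h^{-s}\delta^{-2s\theta}\big)\tag{13}$$
neurons. Equal Gaussians are merged into one neuron, whose coefficient is then a nonnegative combination of samples.

*Step 1: products of bumps.* In Case A, $B$ is itself a bump on $[-\ell,\ell]$, with coefficient $1=\varepsilon(\ell/\delta)^q$. This step then covers every term of $T^{\otimes s}$. In Case B it covers the terms without a factor $B$.

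Assign a term to level $k\ge0$ if its shortest interval has length in $[2^k\delta,2^{k+1}\delta)$. Its coefficient is at most $C\varepsilon2^{kq}$. Apply Lemma 3 to it with
$$\tau=2^{-k\theta},\qquad\sigma=\tau2^k\delta,\qquad P\ge(q+1)/\theta.$$
The supporting boxes $I$ on this level have bounded overlap and sides at least $\sigma$. So
$$\sum_Ie^{-\operatorname{dist}(x,I)/\sigma}\le C\sigma^{-s}\sum_I\int_Ie^{-|x-w|/\sigma}dw\le C .$$
Thus level $k$ changes the operator by at most $C\varepsilon2^{-k}$ in norm.

All centers on this level lie in one lattice of spacing $\tau^22^k\delta$. If $2^k\delta\le ch$, they lie within $C2^k\delta$ of the hyperplanes of the faces. Their number is then at most $C\delta^{1-s}2^{-k(s-1-2s\theta)}$, which sums to $O(\delta^{1-s})$. Each of the $O(1)$ remaining levels uses at most $Ch^{-s}\delta^{-2s\theta}$ centers.

This proves (13) in Case A. In Case B all centers so far lie in $Q$. We continue with that case and put $\tau=\varepsilon^\theta$.

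*Step 2: the faces.* Consider the $2s$ parts of $T^{\otimes s}$ in which one factor is an endpoint term of (11) and all other factors are $T_*$. We replace $T_*$ there by an operator whose neurons have the same width $h$ as $B$.

Let $\sigma=\sqrt2h$. Lemma 3 gives a nonnegative combination $Z$ of translates of $G_\sigma$, centered in $X=\tau\sigma\mathbb Z\cap[0,1]$, with $Z=\zeta+O(\varepsilon)$. Put
$$Ff(y)=\frac\tau{\sqrt\pi}\sum_{\xi\in X}f(\xi)G_\sigma(y-\xi),\qquad Sf=Z\cdot Ff .$$
The operator $F$ is bounded and its $r$th moment is $O(h^r)$. On $\operatorname{supp}\zeta$, Poisson summation shows that it reproduces $1$ and $y$ up to $O(e^{-c/\tau^2}+e^{-c/h})$. Hence $S$ is accurate with mass $\zeta$, just as $T_*$ is. The replacement changes the zeroth and first moments of the whole operator by $O(\varepsilon)$, and its $r$th moment remains $O(\varepsilon)$.

The product $G_\sigma(y-\xi)G_\sigma(y-\xi')$ is a positive multiple of $G_h(y-\frac{\xi+\xi'}2)$. The new parts therefore consist of at most $C(\tau h)^{1-s}\le C\delta^{1-s}$ Gaussians of width $h$, centered on the faces.

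*Step 3: the edges.* Each remaining term has an endpoint factor and a second factor outside $T_*$. So there are $O(h^{3/2-s})$ such terms. Apart from its sample, each has the form $a\Phi$, where $a\le1$ and $\Phi$ is a product of univariate bumps and endpoint Gaussians of a common width $\sigma=h$. Let $\varrho$ be the least of the widths and interval lengths occurring in $\Phi$. By Lemma 4, $a\le C(\varrho/h)^2$.

We narrow the endpoint Gaussians to the width $\sigma'=\tau\varrho$. Write $G_\sigma-G_{\sigma'}=G_\sigma(1-G_{\sigma''})$, where $\sigma''\ge\sigma'$, and multiply by $\sum_i\chi_i$. Keep the $O(\log(1/\varepsilon))$ indices with $\tau^{s+1}\delta\le y_i\le h\log(1/\varepsilon)$. On $[0,1]$ this gives
$$G_\sigma=G_{\sigma'}+\sum_ia_i'\psi_i'+E,\qquad0\le E\le C(\tau^{s+1}\delta/\sigma')^2+C\varepsilon^2,\tag{14}$$
where $a'_i=1-G_{\sigma''}(y_i)\le\min(1,C(\rho_i/\sigma')^2)$. Each $\psi_i'$ is a bump of scale $\rho_i$. This follows from (12), applied to $1-G_{\sigma''}$, and from $|G_\sigma^{(k)}(y)|\le C_{k,\vartheta}y^{-k}G_\sigma^{1-\vartheta}(y)$.

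Substitute (14), or its reflection, for each endpoint Gaussian. Discard $E$ and expand. Call a resulting term *finished* if it has no new bump or no Gaussian factor. Every unfinished term has fewer Gaussian factors than before, and we repeat the procedure on it. The procedure ends after at most $s$ rounds and produces $O(\log^C(1/\varepsilon))$ terms from each original one.

In one round the ratio $a/\varrho^2$ grows by at most a factor $C\tau^{-2}$. This is clear if the new least scale $\varrho'$ is at least $\sigma'$. Otherwise $\varrho'$ belongs to a new bump, whose coefficient is at most $C(\varrho'/\sigma')^2$. Hence each discarding of $E$ costs at most
$$C\tau^{-2s}(\tau^{s+1}\delta/h)^2+C\varepsilon^2\le C\tau^2\varepsilon .$$
The loss is confined to the supports of the original bump factors, which have bounded overlap. Since $\tau^2\log^C(1/\varepsilon)\to0$, the total loss is $O(\varepsilon)$.

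If a finished term has Gaussian factors, of width $\sigma'$, then all its bumps have scale at least $\sigma'/\tau$. Apply Lemma 3 with width $\sigma'$ to the product of these bumps, if there are any. If it has no Gaussian factor, apply Lemma 3 with width $\tau$ times its least scale. In both cases we obtain radial Gaussians centered in $Q$. The number of finished terms is polynomial in $1/\varepsilon$, so a large $P$ makes the total error $O(\varepsilon)$.

All scales lie between $c\tau^{2s+1}\delta$ and $Ch$. In each finished term, one coordinate of the centers takes at most $C\tau^{-2}$ values. Each other coordinate takes at most $C\tau^{-2s-3}h/\delta$ values. Absorbing the logarithms, we see that this step uses at most
$$Ch^{3/2-s}\,\tau^{-3s^2}(h/\delta)^{s-1}=Ch^{1/2}\tau^{-3s^2}\delta^{1-s}\le C\delta^{1-s}$$
neurons. This proves (13) in Case B.

*Step 4: the choice of $\varepsilon$.* Suppose that $r>s/(s-1)$ in Case A, or that $r>2/(s-1)$ in Case B. Then $\delta=\varepsilon$ or $\delta=\varepsilon^{(r+2)/(2r)}$, respectively, and $\delta^{1-s}$ exceeds $h^{-s}$ by a positive power of $1/\varepsilon$. For small $\theta$, (13) is $O(\delta^{1-s})$.

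In the other cases $\delta\ge h^{s/(s-1)}\ge h^2$, so (13) is $O(\varepsilon^{-(s+4s\theta)/r})$, with $\theta$ arbitrarily small. Choosing $\varepsilon$ so that (13) equals $N$ completes the proof. □

**Remark 2.** In Case A the centers lie in $[-\ell,1+\ell]^s$, where $\ell\le\delta^{1-1/q}$ and $\delta\le CN^{-1/(s-1+2s\theta)}$. Thus, for any $\eta>0$, an overhang of $N^{-1/(s-1)+\eta}$ suffices for the rates in part 1). By Theorem 2, an overhang of $c_0N^{-1/(s-1)}$ gives no better order than none when $r>2/(s-1)$. For $2/(s-1)<r<2$, where the two rates differ, the critical overhang therefore has the exponent $1/(s-1)$.

## 5. Examples and discussions

We give two constructions that show the role of the hypotheses.

The first concerns dimension three. The cross-section of a ball tangent to a face then has an area that grows linearly with the distance from the face. This is the case $\beta=1$ of Lemma 1, and it can be exploited.

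**Theorem 4.** *Let $s=3$ and $\eta>0$. For every $N$ there is an operator (1) on $Q$, with continuous profiles depending on $j$ and $N$, such that*
$$\mathcal E_2(L)\le C_\eta N^{-8/15+\eta}.$$
*In particular, Theorem 1 fails for $s=3$ without an additional hypothesis on the profiles.*

**Proof.** Let $r=2$, and put
$$R=\varepsilon^{3/4},\qquad\delta=\sqrt{\varepsilon R}=\varepsilon^{7/8},\qquad z=\varepsilon^{1/4},\qquad n=\lceil\varepsilon^{-1/2}\rceil,\qquad h=1/n.$$

*Step 1: tangent balls.* Fix a smooth probability density $\omega$ supported in $[1,2]$. For $\xi=(a,\xi')$ in the slab $D=[R,2R]\times[-1,2]^2$, put
$$\phi_\xi(x)=\min\big(1,(a-|x-\xi|)_+/\varepsilon\big),\qquad d\varpi(\xi)=\frac{\omega(a/R)}{2\pi Ra}\,d\xi .$$
The ball of radius $a$ about $\xi$ meets the plane $x_1=y$ in a set of area $\pi(2ay-y^2)_+$. Reducing the radius by $\varepsilon$ changes this area by at most $2\pi a\varepsilon$. Hence, on $Q$,
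$$\int_D\phi_\xi(x)\,d\varpi=\Sigma(x_1)+O(\varepsilon),\qquad\Sigma(y)=\int y\Big(1-\frac y{2Rv}\Big)_+\omega(v)\,dv .$$
Note that $\Sigma(y)=0$ for $y\ge4R$.

We discretize by jittered sampling, a standard device of discrepancy theory [4]. Divide $D$ into $O(R/\lambda^3)$ boxes with sides comparable to $\lambda=\delta/\log(1/\varepsilon)$. Their masses satisfy $w_j\le C\lambda^3/R^2$. In each box of positive mass, choose $\xi_j$ independently according to $\varpi/w_j$.

For fixed $x$, the variable $\phi_{\xi_j}(x)$ is constant unless its box lies in the set $\{|a-|x-\xi||\le C\lambda\}$. Each section $a=\mathrm{const}$ of this set has area $O(R\lambda)$, so it contains $O(R^2/\lambda^2)$ boxes.

Hoeffding's inequality [9] says that a sum of independent variables with ranges of lengths $l_j$ deviates from its mean by more than $\varepsilon$ with probability at most $2\exp(-2\varepsilon^2/\sum l_j^2)$. For $\sum w_j\phi_{\xi_j}(x)$ this is at most
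$$2\exp(-c\varepsilon^2R^2/\lambda^4)=2\exp(-c\log^4(1/\varepsilon)).$$
The sum and its mean have Lipschitz constant $O(1/\varepsilon)$. A union bound over a grid of mesh $\varepsilon^2$ therefore gives a choice of centers with
$$\sum_jw_j\phi_{\xi_j}(x)=\Sigma(x_1)+O(\varepsilon)\qquad(x\in Q).\tag{15}$$

*Step 2: hiding the sharp edges.* Fix a smooth nonincreasing function $V$ on $[0,\infty)$ that is constant near $0$, vanishes beyond $3$, and has $V'\le-1$ on $[\frac12,2]$. Put $v_\xi(x)=(R/\varepsilon)V(|x-\xi|/R)$. Both $\phi_\xi$ and $v_\xi-\phi_\xi$ are continuous, radially nonincreasing and compactly supported, so both are admissible neurons.

Let $p_j$ be the point of $[0,1]^2$ nearest to $\xi_j'$, and set
$$Wf=\frac1z\sum_jw_j\big[f(z,p_j)\,\phi_{\xi_j}+f(0,p_j)\,(v_{\xi_j}-\phi_{\xi_j})\big].$$
Then $W1=z^{-1}\sum w_jv_{\xi_j}$ vanishes for $x_1\ge5R$. The centers within $3R$ of any point have total weight $O(R)$. Hence
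$$|D^\alpha W1|\le C_\alpha\varepsilon^{1/4}R^{-|\alpha|}.$$
If $x\in Q$ and $v_{\xi_j}(x)\ne0$, then $|(0,p_j)-x|\le8R$. Using (15) and $Rz=\varepsilon$, we obtain
$$W(\cdot-x)(x)=\Sigma(x_1)\mathbf e_1+O(\varepsilon),\qquad W(|\cdot-x|^2)(x)=O(\varepsilon).\tag{16}$$
Let $\overline W$ be the sum of the six symmetric copies of $W$, one for each face.

*Step 3: the remaining mass.* Put $g(y)=|y|-\Sigma(|y|)$ and $t=g+\varepsilon$. The function $u\mapsto g(Ru)/R$ is smooth and independent of $\varepsilon$. It is a positive multiple of $u^2$ for $|u|\le2$, is positive for $u\ne0$, and equals $|u|$ for $|u|\ge4$. Thus $|g'|\le C\sqrt{g/R}$, and $|g^{(k)}|\le C_kR^{1-k}$ for $k\ge2$. It follows that
$$|t^{(k)}|\le C_k\delta^{-k}t .\tag{17}$$

Define $T'f=\sum_{i=0}^n\chi(y/h-i)J_if$ as follows. For $0<i<n$, $J_if$ is the linear interpolant of $f$ at $(i\pm1)h$. Further,
$$J_0f=(1-t/h)f(0)+(t/h)f(h),$$
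and $J_n$ is the reflection of $J_0$. Then $T'$ is positive, $T'1=1$, its second moment is $O(h^2)$, and
$$T'(\cdot-y)(y)=-\Sigma(y)+\Sigma(1-y)+O(\varepsilon).$$
Since $\Sigma=O(R)$ and $\overline W1=O(\varepsilon^{1/4})$, (16) shows that
$$(1-\overline W1)\,(T')^{\otimes3}+\overline W$$
is accurate with mass $1$.

It remains to convert the first summand into Gaussians. Split the terms with $i=0$ by the factors $\chi(y/(20R))$ and $1-\chi(y/(20R))$, and treat $i=n$ symmetrically. The first summand then consists of $O(h^{-3})$ bumps of three kinds.

- Those containing a factor $\chi(y/(20R))$, or its reflection, have scale $\delta$ by (17). They lie in boundary slabs of thickness $O(R)$.
- The other terms with an index $0$ or $n$ have scale $R$. They lie in boundary slabs of thickness $O(h)$.
- The rest have scale $h$, since $\overline W1$ vanishes on their supports.

Apply Lemma 3 with $\tau=\varepsilon^\theta$, large $P$, and one width for each kind. The error is $O(\varepsilon)$, and the total number of neurons is at most
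$$C\tau^{-6}\big(R\delta^{-3}+hR^{-3}+h^{-3}\big)+CR\lambda^{-3}\le C\varepsilon^{-15/8-6\theta}.$$
Since $\theta>0$ is arbitrary, the theorem follows. □

The second construction shows that the division avoided in [6] removes both boundary obstructions. It discretizes the Beta operator of Lupaş [13].

**Theorem 5.** *Let $0<r\le2$ and $N\ge2$. There are $\sigma>0$, weights $w_j>0$ and points $z_j,\xi_j\in Q$ such that the operator of rational type*
$$\mathcal Rf(x)=\frac{\sum_{j}w_jf(z_j)G_\sigma(x-\xi_j)}{\sum_{j}w_jG_\sigma(x-\xi_j)},$$
*with at most $N$ terms in each sum, satisfies $\mathcal E_r(\mathcal R)\le CN^{-r/s}(\log N)^{2r}$.*

**Proof.** For a large integer $n$ and $y\in[0,1]$, put
$$t(u)=\frac{e^u}{1+e^u},\qquad K_y(u)=\frac{e^{(ny+1)u}}{(1+e^u)^{n+2}},\qquad I_y=\int_{\mathbb R}K_y .$$
Under the density $K_y/I_y$, the variable $t$ has the Beta distribution with parameters $ny+1$ and $n(1-y)+1$. Its mean is $y+O(1/n)$ and its variance is $O(1/n)$.

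Since $|1+e^{u+iv}|\ge(1+e^u)\cos(v/2)$, we have $|(t^kK_y)(u+iv)|\le CK_y(u)$ for $|v|\le n^{-1/2}$ and $k=0,1,2$. Shifting the contour bounds the Fourier transform of $t^kK_y$ at frequency $\lambda$ by $CI_ye^{-|\lambda|/\sqrt n}$. By Poisson summation, the Riemann sum with step $1/(\sqrt n\log n)$ computes $\int t^kK_y$ with error $O(I_y/n)$.

Next, $|(\log K_y)'|\le n+1$, so $K_y\le nI_y$. For $|u|\ge\log(2n+4)$, the function $\log K_y$ decreases in $|u|$ at rate at least $\frac12$. Hence $K_y(u)\le Cn^{3/2}e^{-|u|/2}I_y$, and the nodes with $|u|>5\log n$ can be dropped with error $O(I_y/n)$.

With the remaining $O(\sqrt n\log^2n)$ nodes $u_j$, the operator
$$f\mapsto\sum_jf(t(u_j))K_y(u_j)\Big/\sum_jK_y(u_j)$$
reproduces constants and has first and second moments $O(1/n)$. By Jensen's inequality it satisfies (9) with $\varepsilon=n^{-r/2}$.

As a function of $y$, $K_y(u_j)$ is a positive multiple of $e^{(y-1/2)^2/\sigma^2}G_\sigma(y-\xi_j)$, where $\xi_j=(1+nu_j\sigma^2)/2$. The first factor cancels in the quotient, and $\xi_j\in[0,1]$ for small $\sigma$. Take the $s$-fold tensor product, with $\sqrt n\asymp N^{1/s}/\log^2N$. □

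**Remark 3.** The upper bounds in Theorems 3 and 4 remain valid with a single sample in each coefficient, as in [5, 6]. Let $z^*\in Q$ minimize $\int|z-z^*|^rd\mu_j$. By Carathéodory's theorem, we can replace $\mu_j$ by at most $s+2$ atoms while preserving the integrals of $1$, $z$ and $|z-z^*|^r$. By the triangle inequality and the choice of $z^*$, this increases $\int|z-x|^rd\mu_j$ by at most a constant factor for every $x\in Q$. So (9) persists, and each neuron is repeated at most $s+2$ times.

**Remark 4.** Radial symmetry is essential in Theorem 1. Tensor products of univariate hat functions give multilinear interpolation, which attains (2).

**Remark 5.** We have not determined the factors $N^{o(1)}$ in Theorem 3. For $s=3$ and unrestricted profiles, Theorem 4 and (2) place the optimal exponent on $H^2$ between $8/15$ and $2/3$, and its exact value remains open.
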